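# Optimal mixed-level supersaturated designs with prescribed numbers of factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kronecker-sum constructions of optimal mixed-level supersaturated designs tie the number of factors of one level size to the number of the other. We show that, for infinitely many run sizes, this restriction can be removed almost entirely. Let $n=2^i3^j$ with $j+M\le i\le 2j-M$, where $M$ is an absolute constant. Let $a,b\ge M$ satisfy $a+2b>n-1$ and an upper bound exponential in $n$, and consider designs with $n$ runs, $a$ two-level factors, $b$ three-level factors and no fully aliased columns. Such a design attaining the Yamada–Matsui bound for $\chi^2$ exists if and only if $n-1$ divides $a+2b$. Provided $3a+4b\ne3(n-1)$, an equidistant, hence $E(f_{\rm NOD})$-optimal, one exists if and only if $n-1$ divides $3a+4b$. For the smallest degree of saturation, $a+2b=2(n-1)$, the $\chi^2$ bound is attained whenever $n=12^t$, $t\ge20$, $a\ge100$ and $b\ge40$. Lower bounds show that some restrictions on $a$, $b$ and $n$ are unavoidable.

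## 1. Introduction

A supersaturated design (SSD) has more main-effect degrees of freedom than its runs can estimate. It is used for screening when few factors are expected to be active. The subject goes back to Booth and Cox (1962) and was revived by Lin (1993) and Wu (1993). Mixed-level SSDs are usually compared by the $\chi^2$ criterion of Yamada and Matsui (2002) or the $E(f_{\rm NOD})$ criterion of Fang, Lin and Liu (2003). Constructions were given by Fang et al. (2004), Xu and Wu (2005), Yamada et al. (2006), Chen and Liu (2008), Liu and Cai (2009) and Liu and Lin (2009), among others; see Georgiou (2014) for a review. Sun, Lin and Liu (2011) obtained many optimal designs without fully aliased columns from equidistant designs and difference matrices.

In the method of Sun, Lin and Liu, the source designs dictate the numbers of factors. Their $\chi^2$-optimal 24-run designs with two and three levels, for instance, have $36k$ two-level and $5k$ three-level factors. This paper asks how much freedom is possible. For an infinite family of run sizes, we show that an evident divisibility condition is sufficient as soon as each of these two level sizes is represented by a constant number of factors. For $\chi^2$ this holds from the very beginning of the supersaturated range up to exponentially many factors. For $E(f_{\rm NOD})$ one case is left open.

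Section 2 gives notation and basic facts. Section 3 presents the construction and the existence theorems. Section 4 bounds the nonorthogonality, and Section 5 gives necessary conditions. Section 6 compares the results with earlier work. Proofs are in Appendix A, and the small designs used are in Appendix B.

## 2. Preliminaries

An $F(n,q_1^{m_1}\cdots q_l^{m_l})$ is a design with $n$ runs and $m_h$ columns of $q_h$ levels. Write $m(F)=(m_1,\dots,m_l)$. All columns are balanced. Two columns are *fully aliased* if they differ by a permutation of levels, and a design is *alias-free* if it has no such pair. Up to full aliasing, the number of balanced $q$-level columns is
$$T_q(n)=\frac{n!}{q!\,((n/q)!)^q}.$$

Let $U_n$ be the $n\times n$ matrix with all entries $1/n$, and let $C_n=I_n-U_n$. For a column $f$ with $q_f$ levels, the orthogonal projection $P(f)$ onto its contrasts has rank $q_f-1$ and entries
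$$P(f)_{xy}=(q_f[f_x=f_y]-1)/n,$$
where $[\,\cdot\,]$ is an indicator. Columns $f$ and $g$ are fully aliased exactly when $P(f)=P(g)$. Their nonorthogonality is measured by
$$\chi^2(f,g)=n\operatorname{tr}P(f)P(g),\qquad f_{\rm NOD}(f,g)=n\chi^2(f,g)/(q_fq_g).$$
The $\chi^2$ criterion is the sum of the first quantity over pairs of columns, and $E(f_{\rm NOD})$ is the average of the second.

To treat both criteria together, give each level size $q$ a positive integer weight $w(q)$, and put
$$W(F)=\sum_{f\in F}w(q_f)P(f).$$
We call $F$ *tight of degree $\theta$* if $W(F)=\theta C_n$. The next lemma restates known optimality conditions [Fang et al. (2004); Li, Liu and Zhang (2004)].

**Lemma 1.** *A design is tight if and only if $\sum_f w(q_f)q_f[f_x=f_y]$ is the same for all pairs of distinct runs $x,y$. A tight design minimizes $\sum_{f\ne g}w(q_f)w(q_g)\chi^2(f,g)$ among designs with the same parameters. Its degree is an integer, and*
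$$\sum_h w(q_h)(q_h-1)m_h=\theta(n-1).\tag{1}$$

Two choices of weights matter.

- For $w\equiv1$ we say *$\chi^2$-tight*. These are the designs with constant natural weighted coincidence numbers. They are exactly the designs attaining the Yamada–Matsui bound $\chi^2\ge nv(v-n+1)/(2(n-1))$, where $v=\sum_h(q_h-1)m_h$. The degree $v/(n-1)$ is the degree of saturation, so it is at least 2 for a $\chi^2$-tight SSD.
- For $w(q)$ proportional to $1/q$, the tight designs are the *equidistant* designs, and they are $E(f_{\rm NOD})$-optimal. With two and three levels we take $w(2)=3$ and $w(3)=2$.

A difference matrix $D(r,c,q)$ is an $r\times c$ array over an Abelian group of order $q$ in which the difference of any two columns contains all elements equally often. Deleting columns, adding a fixed vector to every row, and taking Kronecker sums all preserve this property. In particular, the first row may be taken to be zero.

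For a $q$-level column $f$ of length $N$ and a row $d$ of a $D(r,c,q)$, let $f\oplus d$ be the column with entry $f_x+d_y$ in run $(x,y)$. Given a design $G$, choose a $D(\rho c,c,q)$ with zero first row for each of its level sizes $q$. Then $G\oplus D$ denotes the design formed by all the columns $f\oplus d$. It consists of $G\oplus0_c$, which comes from the zero row, and a remainder $G\oplus D^*$.

**Lemma 2.** (a) *$W(G\oplus0_c)=W(G)\otimes U_c$ and $W(G\oplus D)=\rho\,W(G)\otimes I_c$. Hence $W(G\oplus D^*)=W(G)\otimes(\rho I_c-U_c)$.*

(b) *If $f\oplus d$ and $g\oplus e$ are fully aliased, so are $f$ and $g$.*

(c) *If $G$ is alias-free and $\rho<2$, then $G\oplus D$ is alias-free. It remains so when $G\oplus0_c$ is replaced by $G'\oplus0_c$ for any alias-free $G'$.*

We also juxtapose row-permuted designs, following Tang and Wu (1997). Permuting rows preserves tightness, and degrees add under juxtaposition.

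**Lemma 3.** *If $F$ and $G$ are alias-free with $n$ runs and $\sum_h m_h(F)m_h(G)/T_{q_h}(n)<1$, then the rows of $G$ can be permuted so that $(F,G)$ is alias-free.*

The following published results are used.

- A Hadamard matrix of order $N$ gives a $D(N,N,2)$ and a saturated orthogonal array $A_N=L_N(2^{N-1})$. Such matrices exist for $N=2$ and for all multiples $N\le72$ of 4.
- A $D(N,N,3)$ exists for $N=6,12,18$, and a $D(12,12,4)$ exists [Hedayat, Sloane and Stufken (1999), Chapter 6]. A $D(21,21,3)$ exists [Lampio, Östergård and Szöllősi (2020)].
- A $D(4q,4q,q)$ exists for every odd prime power $q$ [Dawson (1985)].
- For every multiple $v\ge16$ of 4, there is a resolvable $2$-$(v,4,3)$ design in which any two blocks share at most two points [Ge and Lam (2004)].

## 3. Construction and existence of optimal designs

### 3.1. Construction by interaction components

Fix the weights, a degree $\theta$ and an integer $c\ge1$. A *component of order $N$* is an alias-free design $G$ with $Nc$ runs and
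$$W(G)=\theta\,C_N\otimes I_c .$$
For $c=1$ this is simply an alias-free tight design.

Let $n=cN_1\cdots N_t$, and suppose that a $D(N_i,N_i,q)$ exists for each $i$ and each level size $q$ in use. Index the runs by $(x_1,\dots,x_t,y)$, where $x_i$ takes $N_i$ values and $y$ takes $c$ values.

1. Take an alias-free tight design $F_0$ of degree $\theta$ with $c$ runs (empty if $c=1$). Replicate it over $x_1,\dots,x_t$ to obtain $F_\emptyset$.
2. For each nonempty $S\subseteq\{1,\dots,t\}$, choose $i(S)\in S$ and a component $G_S$ of order $N_{i(S)}$. Regard it as a design in the coordinates $(x_{i(S)},y)$.
3. Extend $G_S$ to each remaining coordinate $x_j$, using $\oplus D^*$ with the square difference matrices if $j\in S$, and $\oplus0_{N_j}$ if $j\notin S$. Call the result $F_S$.

**Theorem 1.** *The juxtaposition $F$ of all the $F_S$ is alias-free and tight of degree $\theta$, and*
$$m(F)=m(F_0)+\sum_{S\neq\emptyset}m(G_S)\prod_{j\in S\setminus\{i(S)\}}(N_j-1).$$

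The $2^t-1$ components can be chosen independently of one another. Large sets $S$ determine the numbers of factors roughly, and singletons adjust them exactly.

**Example 1.** Appendix B gives $\chi^2$-tight designs $F(12,2^{22})$, $F(12,2^{12}3^5)$ and $F(12,3^{11})$ of degree 2. Take $c=1$ and $N_1=N_2=12$. Theorem 1 gives a $\chi^2$-optimal alias-free $F(144,2^{286-2b}3^b)$ for every $b=b_1+b_2+11b_3$ with $b_1,b_2,b_3\in\{0,5,11\}$. These values are
$$0,5,10,11,16,22,\quad 55,60,65,66,71,77,\quad 121,126,131,132,137,143.$$

### 3.2. Designs with two-level and $q$-level factors

With more coordinates, the gaps in Example 1 close.

**Theorem 2.** *Let $q$ be an odd prime power for which a Hadamard matrix of order $4q$ exists. Let $n=(4q)^t$ with $t\ge8q-4$. An alias-free $\chi^2$-tight $F(n,2^aq^b)$ exists whenever*
$$a+(q-1)b=(q-1)(n-1),\qquad a\ge2(q-1)(2q-1)^2,\qquad b\ge4(q-1)(2q-1).$$

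For $q=3$ the conditions are $t\ge20$, $a+2b=2(n-1)$, $a\ge100$ and $b\ge40$. Thus, at the smallest degree that a $\chi^2$-tight SSD can have, all but at most 90 of the $n$ admissible pairs $(a,b)$ occur.

### 3.3. Designs with several level sizes

The next theorem reduces existence to a finite list of ingredients. Fix level sizes $q_1,\dots,q_l$ with $l\ge2$, weights $w$, integers $\theta$ and $c$, and a finite set $\mathcal N$ of orders. Put
$$\Lambda=\Big\{z\in\mathbb Z^l:\ \sum_h w(q_h)(q_h-1)z_h=0\Big\}.$$

**Theorem 3.** *Suppose that:*

(i) *a $D(N,N,q_h)$ exists for all $N\in\mathcal N$ and all $h$;*

(ii) *an alias-free tight design of degree $\theta$ with $c$ runs exists;*

(iii) *for all $N\in\mathcal N$ and all $h$, some component of order $N$ has only $q_h$-level columns;*

(iv) *the vectors $m(G')-m(G)$, for components $G,G'$ of a common order in $\mathcal N$, generate $\Lambda$.*

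*Then there are constants $M$ and $s$ with the following property. Let $n=cN_1\cdots N_t$, where all $N_i\in\mathcal N$ and every member of $\mathcal N$ occurs at least $s$ times. For all integers $m_1,\dots,m_l\ge M$ satisfying (1), there is an alias-free tight $F(n,q_1^{m_1}\cdots q_l^{m_l})$.*

**Corollary 1.** *There is a constant $M$ such that, for $n=12^t$ with $t\ge M$, an alias-free $\chi^2$-tight $F(n,2^a3^b4^e)$ exists for all $a,b,e\ge M$ with $a+2b+3e=3(n-1)$.*

### 3.4. Two-level and three-level factors at all degrees

Our main result is the following.

**Theorem 4.** *There is an absolute constant $M$ with the following property. Let $n=2^i3^j$ with $j+M\le i\le2j-M$, and let*
$$M\le a\le T_2(n)/n,\qquad M\le b\le T_3(n)/n,\qquad a+2b>n-1 .$$

(a) *An alias-free $\chi^2$-tight $F(n,2^a3^b)$ exists if and only if $n-1$ divides $a+2b$.*

(b) *Suppose $3a+4b\ne3(n-1)$. An alias-free equidistant $F(n,2^a3^b)$ exists if and only if $n-1$ divides $3a+4b$.*

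Any alias-free design has $a\le T_2(n)$ and $b\le T_3(n)$, so the exponential upper limits are within a factor $n$ of the largest possible. Since $\log_23$ is irrational, the ratio of consecutive run sizes covered by the theorem tends to 1.

## 4. Nonorthogonality of the constructed designs

The normalized nonorthogonality does not grow with the number of coordinates. For a design $G$ with $N$ runs, let $\phi(G)$ be the largest value of $\chi^2(f,g)/N$ over pairs of distinct columns.

**Theorem 5.** *In Theorem 1, columns from different parts $F_S$ are orthogonal, and $\phi(F)$ is at most the largest of $\phi(F_0)$ and the $\phi(G_S)$. For $q=3$, the designs in Theorem 2 can be chosen with $\phi\le1/2$.*

For comparison, $1/2$ is already the value of $\phi$ for the block $0\oplus F(6,3^5)$ used by Sun, Lin and Liu (2011).

## 5. Necessary conditions

Divisibility alone does not guarantee existence.

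**Theorem 6.** *Let $F$ be a $\chi^2$-tight $F(n,2^a3^b)$ of degree $k$, with $a,b\ge1$.*

(a) *If $F$ is alias-free, then $a\ge10$. If moreover $4$ divides $kn$, then $b\ge5$.*

(b) *If $kn\equiv2\pmod4$, then $b\ge(n-2)/2$.*

(c) *If $k=1$, then $b$ is even.*

The bounds in (a) are attained by the designs $F(36,2^{10}3^{30})$ and $F(24,2^{36}3^5)$ tabulated by Sun, Lin and Liu (2011). So Theorem 4(a) needs lower limits on $a$ and $b$. By (b), no constant $M$ can serve for all run sizes divisible by 6. By (c), the conclusion fails for saturated designs, so degree 2 is the exact point at which it begins to hold.

## 6. Discussion and concluding remarks

The relation to earlier methods is as follows.

(a) Kronecker sums with difference matrices go back to Bose and Bush (1952). They were applied to SSDs by Yamada et al. (2006), Liu and Lin (2009) and Sun, Lin and Liu (2011). Theorem 3 of the last paper forms $(F_1\oplus D,\,0\oplus F_2)$ from two symmetrical designs. If this design is tight, then $F_2$ is tight of the same degree. For a given degree, that method therefore gives at most two pairs $(a,b)$ for each divisor of $n$. For $n=2^i3^j$ this is $O(\log^2n)$ pairs, out of at least a constant times $n$ admissible ones. Theorem 4 gives all but boundedly many of them, at every degree it covers for which its upper limits are inactive.

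(b) Zhang, Lu and Pang (1999) built orthogonal arrays from orthogonal decompositions of projection matrices. Theorem 1 applies this idea to weighted sums of overlapping projections. Theorem 3 then sets aside a few components to correct a bounded error, which is an instance of the absorption method [Rödl, Ruciński and Szemerédi (2006)].

(c) Replacement and substitution [Xu and Wu (2005); Liu and Cai (2009)] also vary the numbers of factors. To mix two and three levels in this way, one needs an optimal parent design with columns whose level size is a multiple of 6. No such parent is needed here.

(d) Mukerjee and Wu (1995) used integrality of distances to rule out saturated asymmetrical orthogonal arrays. Theorem 6(a) and (b) start from the corresponding identity for SSDs. Part (c) is a standard determinant argument.

The constant $M$ produced by the proof of Theorem 4 is very large, so that theorem describes what exists and does not supply practical tables. The construction in Theorem 1 also works at moderate sizes, as Example 1 shows. We have not determined the optimal designs when the divisibility conditions fail. The case $3a+4b=3(n-1)$ also remains open. There, every two-level column of an equidistant design must be orthogonal to all other columns, so the problem is closer to one about saturated orthogonal arrays.

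## Appendix A: Proofs

**Proof of Lemma 1.** The matrix $W=W(F)$ is symmetric, has constant diagonal and has zero row sums. It is therefore a multiple of $C_n$ exactly when its off-diagonal entries are equal. These entries are integer multiples of $1/n$, so $\theta$ is an integer. Taking traces gives (1). Finally,
$$\operatorname{tr}W^2=\sum_f w(q_f)^2(q_f-1)+\frac1n\sum_{f\ne g}w(q_f)w(q_g)\chi^2(f,g),$$
and $\operatorname{tr}W^2\ge(\operatorname{tr}W)^2/(n-1)$, with equality exactly when $F$ is tight. ∎

**Proof of Lemma 2.** The entry of $P(f\oplus d)$ at the runs $(x,y)$, $(x',y')$ is
$$\big(q\,[f_x-f_{x'}=d_{y'}-d_y]-1\big)/(Nc).$$
For $y=y'$ it equals $P(f)_{xx'}/c$, whatever $d$ is. This proves (b). For $y\ne y'$, its sum over the rows $d$ of a difference matrix is zero. Hence
$$\sum_dP(f\oplus d)=\rho\,P(f)\otimes I_c.\tag{2}$$
Together with $P(f\oplus0_c)=P(f)\otimes U_c$, this gives (a).

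Two equal terms in (2) would force an eigenvalue of at least 2, which is impossible when $\rho<2$. With (b), this shows that $G\oplus D$ is alias-free. If $g'\oplus0_c$ were fully aliased with a column $g\oplus d$ of $G\oplus D^*$, then $P(g')=P(g)$ by (b). Then $g\oplus0_c$ would be fully aliased with $g\oplus d$, a contradiction. ∎

**Proof of Lemma 3.** Under a uniformly random row permutation, a $q$-level column is equally likely to fall in each of the $T_q(n)$ classes. The expected number of fully aliased pairs is therefore less than 1. ∎

**Proof of Theorem 1.** For $S\ne\emptyset$, let $E_S=R_1\otimes\cdots\otimes R_t\otimes I_c$, where $R_j=C_{N_j}$ for $j\in S$ and $R_j=U_{N_j}$ otherwise. Let $E_\emptyset=U_{N_1}\otimes\cdots\otimes U_{N_t}\otimes C_c$. These are mutually orthogonal projections with sum $C_n$.

Lemma 2 with $\rho=1$ shows that $F_S$ is alias-free and that $W(F_S)=\theta E_S$. Thus $W(F)=\theta C_n$. Since each $P(f)$ is positive semidefinite, the contrasts of a column of $F_S$ lie in the range of $E_S$. Columns from different parts are therefore orthogonal, and $F$ is alias-free. Each operation $\oplus D^*$ of order $N_j$ multiplies the number of columns by $N_j-1$, which gives the formula for $m(F)$. ∎

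**Proof of Theorem 2.** Put $\beta=4q-1$. We first construct three alias-free $\chi^2$-tight designs with $4q$ runs and degree $q-1$. They will have $0$, $\beta$ and $2q-1$ columns of $q$ levels, respectively.

For the first, juxtapose $q-1$ permuted copies of $A_{4q}$. Lemma 3 applies because $(q-2)\beta^2<\frac12\binom{4q}{2q}$.

For the second, use the $\beta$ parallel classes of the Ge–Lam design on $4q$ points if $q\ge5$. For $q=3$, use $B_{12}$ from Appendix B.

For the third, we need a $D(2q(q-1),2q,2)$ in which no two rows are equal or complementary. Two rows of a Hadamard matrix of order $4q$ agree in exactly $2q$ positions. Hence at most $4q(4q-1)<\binom{4q}{2q}$ choices of $2q$ columns make two rows equal or complementary. Take any other choice, and stack $(q-1)/2$ translates of this $D(4q,2q,2)$. At each step, at most $4q\cdot2q(q-3)$ of the $2^{2q-1}$ translations modulo constants are forbidden, so a suitable one exists. Call the resulting matrix $D$.

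Let $G$ be the $F(2q,q^{2q-1})$ given by a one-factorization of the complete graph $K_{2q}$. It is $\chi^2$-tight of degree $q-1$. The design $(A_2\oplus D,\,0_2\oplus G)$ is alias-free, and
$$W=(q-1)(C_2\otimes I_{2q}+U_2\otimes C_{2q})=(q-1)C_{4q}.$$

Now apply Theorem 1 with $c=1$ and all $N_i=4q$. The $t$ singletons can contribute any number $x$ of $q$-level columns with
$$(2q-2)(\beta-1)\le x\le t\beta-(2q-1)(\beta-1).$$
Indeed, since $\gcd(2q-1,\beta)=1$, write $x=(2q-1)u+\beta u'$ with $0\le u<\beta$. Then $\beta u'\ge-(\beta-1)$, so $u'\ge0$. Also $\beta(u+u')=x+2qu\le t\beta+\beta-1$, so $u+u'\le t$. Because $t\ge2\beta-2$, this interval contains at least $\beta^2$ integers.

A set $S$ of size $j\ge2$ can contribute either $0$ or $\beta^j$. If the current interval contains at least $\beta^j$ integers, including $S$ lengthens it by $\beta^j$ without creating a gap. For $2\le j<t$ there are $\binom tj\ge\beta$ such sets. After they are included, the interval contains at least $\beta^{j+1}$ integers, and we can continue.

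Since $\sum_{j\ge1}\binom tj\beta^j=n-1$, we obtain every $b$ with
$$(2q-2)(\beta-1)\le b\le n-1-(2q-1)(\beta-1).$$
By (1), $a=(q-1)(n-1-b)$, so these are the stated conditions. ∎

**Proof of Theorem 3.** Put $u_h=w(q_h)(q_h-1)$, $L=\max\mathcal N$ and $K=L^{lL}$. Let $Z$ be the finite set of $z\in\Lambda$ with all $|z_h|\le\theta clK$.

By (iv), each $z\in Z$ is a finite sum $\sum_\nu(m(G'_\nu)-m(G_\nu))$, where $G_\nu$ and $G'_\nu$ are components of the same order. Concatenate the lists $(G_\nu)$ over all $z\in Z$. This gives a list of $s$ components, whose vectors have sum $\sigma$, say. For any $z\in Z$, we can change this sum to $\sigma+z$ by replacing some of the components with others of the same order. Let $F_0$ be the design in (ii), and let $M$ be the largest coordinate of $\sigma+m(F_0)$.

In Theorem 1, assign the $s$ listed components to distinct singletons of the appropriate orders. Call the other nonempty sets *free*, and put $p_S=\prod_{i\in S}(N_i-1)$. By taking traces, a component with only $q_h$-level columns makes $F_S$ consist of $\theta cp_S/u_h$ such columns. Define
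$$y_h=\frac{u_h\,(m_h-\sigma_h-m_h(F_0))}{\theta c}\ge0 .$$
Equation (1) gives $\sum_hy_h=\sum_{S\text{ free}}p_S$.

Treat the free sets in order of nonincreasing size. For each $S$, choose $h$ with the largest current $y_h$, use a component with only $q_h$-level columns, and subtract $p_S$ from $y_h$. Just before this step, $\sum_hy_h$ equals $p_S$ plus the sum of $p_{S'}$ over the later free sets $S'$. There are two cases.

- If $|S|\ge lL$, the sets $S\setminus\{i\}$ with $i\in S$ are free and come later, and each has $p_{S\setminus\{i\}}\ge p_S/L$. So $\sum_hy_h\ge lp_S$, and the chosen $y_h$ remains nonnegative.
- If $|S|<lL$, then $p_S\le K$. The chosen $y_h$ is positive, so it remains above $-K$.

At the end, the $y_h$ sum to zero and are all at least $-K$. Hence $|y_h|\le lK$. The difference between the target vector and the vector assembled so far is an integer vector $z$ with $z_h=\theta cy_h/u_h$. It lies in $Z$, and we correct it by changing the $s$ listed components. ∎

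**Proof of Corollary 1.** Take $w\equiv1$, $\theta=3$, $c=12$ and $\mathcal N=\{12\}$. Condition (i) holds by Section 2. Use the $F(12,4^{11})$ of Appendix B for (ii). For (iii), use
$$F(12,2^{33})\oplus D(12,12,2),\qquad B_{12}\oplus D(18,12,3),\qquad F(12,4^{11})\oplus D(12,12,4).$$
In the second component, Lemma 2 allows $B_{12}\oplus0$ to be replaced by $F(12,2^{12}3^5)\oplus0$ or by $F(12,2^{22})\oplus0$. In the third, a four-level column can be replaced by its three two-level contrasts. The resulting differences $(12,-6,0)$, $(22,-11,0)$ and $(3,0,-1)$ generate $\Lambda$. ∎

**Proof of Theorem 4.** Necessity follows from Lemma 1. For sufficiency, write $w=(w(2),w(3))$. In (a) we have $w=(1,1)$ and $\theta\ge2$. In (b) we have $w=(3,2)$, and $3a+4b>2(n-1)$ together with the excluded case gives $\theta\ge4$.

We first verify the hypotheses of Theorem 3, with $c=1728$ and $\mathcal N=\{12,36,72\}$, in the six cases
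$$w=(1,1),\ \theta=2,3;\qquad\qquad w=(3,2),\ \theta=4,5,6,7.$$

*Step 1: ingredients.* Let $N$ be a product of factors 6 and 12. Kronecker sums give a $D(N,N,3)$. Theorem 1, applied to $B_6$ and $B_{12}$, gives an alias-free design $B_N=F(N,3^{N-1})$ with $\sum_f P(f)=2C_N$. Hadamard matrices exist for all products of members of $\mathcal N$. In particular, (i) holds, and $A_N$ and $B_N$ exist for all such products.

A $D(\rho c,c,2)$ exists for $\rho=1,\frac43,\frac53$. To obtain it, take 12 columns of a Hadamard matrix of order 12, 16 or 20 and form the Kronecker sum with a $D(144,144,2)$. Similarly, the ternary matrices of orders 12, 18 and 21 give a $D(\rho c,c,3)$ for $\rho=1,\frac32,\frac74$. The Kronecker sum of a $D(72,72,3)$ with the $D(30,24,3)$ of Appendix B gives $\rho=\frac54$.

*Step 2: condition (iii).* The design $B_N\oplus D$ with $\rho=\theta/(2w(3))$ is a three-level component. In all six cases this $\rho$ lies in $\{1,\frac54,\frac32,\frac74\}$.

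The number $\theta/w(2)$ is a sum of at most three terms from $\{1,\frac43,\frac53\}$. By Lemma 3, choose that many permuted copies of $A_N$ whose juxtaposition is alias-free. This is possible since $2(N-1)^2<T_2(N)$. Apply $\oplus D$ to each copy with the corresponding value of $\rho$. By Lemma 2, together they form a two-level component.

*Step 3: condition (iv).* In the three-level component, Lemma 2 allows $B_N\oplus0$ to be replaced by $G'\oplus0$, for any alias-free tight $G'$ of the same degree as $B_N$. We take $G'$ from Appendix B.

For $w=(1,1)$, use $F(12,2^{12}3^5)$ and $F(12,2^{22})$. The differences $(12,-6)$ and $(22,-11)$ generate $\Lambda=\mathbb Z(2,-1)$.

For $w=(3,2)$, use $F(12,2^83^5)$ and $F(36,2^{36}3^8)$. The differences $(8,-6)$ and $(36,-27)$ generate $\Lambda=\mathbb Z(4,-3)$.

*Step 4: condition (ii).* The designs $A_c$ and $B_c$ have degrees $1,2$ for $w=(1,1)$, and degrees $3,4$ for $w=(3,2)$. With Lemma 3, they give all cases except $w=(3,2)$, $\theta=5$.

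For this case, index the 1728 runs by $(x,y,z)$, taking 12, 6 and 24 values. Juxtapose the following five designs, each replicated over the coordinates it does not use. The last column follows from Lemma 2(a).

| Part | Design | Coordinates | $W$ |
|---|---|---|---|
| 1 | $B_{12}$ | $x$ | $4\,C\otimes U\otimes U$ |
| 2 | $A_{12}\oplus D(8,6,2)^*$ | $x,y$ | $C\otimes(U+4C)\otimes U$ |
| 3 | $(B_{12}\oplus D(6,6,3)^*)\oplus D(30,24,3)^*$ | $x,y,z$ | $C\otimes C\otimes(5I-4U)$ |
| 4 | $B_6\oplus D(30,24,3)$ | $y,z$ | $5\,U\otimes C\otimes I$ |
| 5 | $A_{24}\oplus D(20,12,2)$ | $z,x$ | $5\,I\otimes U\otimes C$ |

The sum of the last column is
$$5\,(C\otimes U\otimes U+C\otimes C\otimes I+U\otimes C\otimes I+I\otimes U\otimes C)=5C_{1728}.$$
Each part is alias-free by Lemma 2(c). The two-level parts 2 and 5 have orthogonal ranges, and so do the three-level parts 1, 3 and 4. Thus the whole design is alias-free.

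*Step 5: run sizes.* Take $M$ and $s$ large enough for all six applications of Theorem 3, with $M\ge3s+4$. Choose $e\in\{s,s+1\}$ with $e\equiv i\pmod2$. Then
$$n=1728\cdot12^{\,i-j-3-e}\cdot36^{(2j-i-e)/2}\cdot72^{\,e},$$
and all three exponents are at least $s$. This proves the theorem in the six cases. Note also that $j\ge2M$, so $n-1\ge7M$.

*Step 6: larger degrees.* We use induction on $\theta$. Suppose that $\theta\ge4$ in (a), or $\theta\ge8$ in (b). If both $a$ and $b$ were less than $n-1+M$, then $a+2b<4(n-1)$ and $3a+4b<8(n-1)$, a contradiction. So we may subtract $n-1$ from $a$ or from $b$ and keep both at least $M$.

The new degree is at least 2 in (a) and at least 4 in (b), so the corresponding design exists. Juxtapose a permuted copy of $A_n$ or $B_n$. Lemma 3 applies because $a(n-1)<T_2(n)$ and $b(n-1)<T_3(n)$. ∎

**Proof of Theorem 5.** Orthogonality of different parts was shown in the proof of Theorem 1. By (2), the range of $P(f\oplus d)$ lies in that of $P(f)\otimes I_c$. The diagonal blocks of $P(g\oplus e)$ equal $P(g)/c$. Hence
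$$\operatorname{tr}P(f\oplus d)P(g\oplus e)\le\operatorname{tr}\big[(P(f)\otimes I_c)P(g\oplus e)\big]=\operatorname{tr}P(f)P(g).$$
For a square difference matrix, (2) expresses a projection as a sum of projections. The columns $f\oplus d$ with the same $f$ are then mutually orthogonal. So neither operation in step 3 of the construction increases $\phi$.

It remains to check the three 12-run designs used for $q=3$. Two balanced two-level columns that are not fully aliased have inner product $0,\pm4$ or $\pm8$ in $\pm1$ coding, so $\chi^2/12\le4/9$. In $F(12,2^{12}3^5)$, columns of different level sizes are orthogonal, and three-level pairs have $\chi^2/12=1/2$. In $B_{12}$, direct counting gives $\chi^2/12=1/8$ for shifts $\pm1,\dots,\pm4$, and $1/2$ for shifts $\pm5$. ∎

**Proof of Theorem 6.** Let $d_2$ and $d_3$ be the Hamming distances in the two-level and three-level parts. For distinct runs $x,y$, the equation $W_{xx}-W_{xy}=k$ reads
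$$2d_2(x,y)+3d_3(x,y)=kn .$$
Since $6\mid n$, every $d_2$ is a multiple of 3 and every $d_3$ is even. The three distances among any three binary vectors have an even sum. Therefore, for distinct runs $x,y,z$,
$$d_3(x,y)+d_3(y,z)+d_3(x,z)\equiv kn\pmod4.\tag{3}$$

(a) Suppose $a\le9$, and call the distinct rows of the two-level part *words*. Words whose weights have the same parity are at distance 6.

Suppose first that three words have the same parity. Then $a=9$, and the columns split into three triples, with the $h$th word differing from the other two exactly on the $h$th triple. Let an arbitrary word differ from the majority symbol in $z_h$ positions of the $h$th triple. Its distance to the $h$th word is $z_1+z_2+z_3+3-2z_h$. All three distances are multiples of 3, which forces every $z_h\in\{0,3\}$. The columns of each triple are then fully aliased, a contradiction.

So there are at most four words. Each column splits them into two classes containing equally many runs. The classes containing a fixed word are distinct and none contains another, so $a\le3$. Distinct words are at distance at least 3. Hence $a=3$ and there are only two words, which again gives full aliasing. This proves $a\ge10$.

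Now suppose that $4\mid kn$ and $b\le4$, and consider the words of the three-level part. There are at least three. If $b\le3$, their distances all equal 2, contradicting (3). If $b=4$, then by (3) any three words have distances $(4,4,4)$ or $(2,2,4)$. If all distances equal 4, the columns are fully aliased. Otherwise there are words $u,u',v$ with $d_3(u,u')=4$ and $d_3(u,v)=d_3(u',v)=2$.

A word at distance 2 from both $u$ and $u'$, such as $v$, agrees with one of them in each column. A word at distance 4 from both is therefore at distance 4 from $v$, and with $u$ and $v$ it violates (3). So each column takes only two levels, a contradiction. This proves $b\ge5$.

(b) Represent each run by the indicator vector in $\mathbb R^{3b}$ of its three-level entries. Let $\xi_x$ be the vector of run $x$ minus that of run $n$. These differences lie in a space of dimension $2b$, and
$$\langle\xi_x,\xi_y\rangle=d_3(x,n)+d_3(y,n)-d_3(x,y).$$
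By (3), half the Gram matrix of $\xi_1,\dots,\xi_{n-2}$ is an integer matrix with even diagonal entries and odd off-diagonal entries. Its order is even, so its determinant is odd. Hence $2b\ge n-2$.

(c) For $k=1$, the projections $P(f)$ sum to a projection and so are mutually orthogonal. Take the all-ones vector, the $\pm1$ contrast of each two-level column, and the contrasts $(-1,0,1)$ and $(1,-2,1)$ of each three-level column. They form a square integer matrix with orthogonal columns, whose squared determinant is $n^{a+1}(2n)^{2b}/3^b$. Since $a+1=n-2b$ is even, $b$ must be even. ∎

## Appendix B: Small designs and a difference matrix

All the designs below are alias-free. The last two columns give the degree for $w\equiv1$ and for $w=(3,2)$, when the design is tight for those weights. Copies are permuted as in Lemma 3. A cyclic design is obtained by developing the given partition of $\mathbb Z_{11}\cup\{\infty\}$ modulo 11, each translate giving one column.

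| Design | Construction | $\chi^2$ | Equidistant |
|---|---|---|---|
| $F(12,2^{11k})$, $k\le3$ | $k$ copies of $A_{12}$ | $k$ | $3k$ |
| $B_6=F(6,3^5)$ | one-factorization of $K_6$ | 2 | 4 |
| $F(9,3^8)$ | two copies of $L_9(3^4)$ | 2 | 4 |
| $B_{12}=F(12,3^{11})$ | cyclic: $\{\infty,5,6,8\},\{0,1,3,7\},\{2,4,9,10\}$ | 2 | 4 |
| $F(12,4^{11})$ | cyclic: $\{\infty,7,10\},\{0,1,3\},\{4,5,9\},\{2,6,8\}$ | 3 | |
| $F(12,2^{12}3^5)$ | third design in the proof of Theorem 2, with $q=3$ | 2 | |
| $F(12,2^83^5)$ | $(A_2\oplus D(8,6,2),\ 0_2\oplus B_6)$ | | 4 |
| $F(36,2^{36}3^8)$ | $(A_4\oplus D(12,9,2),\ 0_4\oplus F(9,3^8))$ | | 4 |

The last three designs are instances of Theorem 3 of Sun, Lin and Liu (2011).

A $D(30,24,3)$ is obtained by the classical method of Scarpis (1898). Take five columns of a $D(6,6,3)$ with zero first row, and delete that row. The difference of any two of the resulting vectors contains 0 once and each of 1 and 2 twice. Substitute these five vectors for the five levels of an $L_{25}(5^6)$. Any two runs of that array agree in exactly one factor. So the difference of any two of the 25 resulting vectors of length 30 contains each symbol ten times. Use 24 of them as columns.
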